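# The Communication Cost of Redundant Constraints in Silent Finite-Time Tracking over a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a strictly convex quadratic program whose fixed matrices are sparse over a connected undirected graph, and whose linear cost and constraint bounds are bounded, Lipschitz and always feasible. Without a rank condition on the constraints, the Lagrange multipliers can jump. We ask how many continuous real signals a link must then carry for exact finite-time tracking by a *silent* protocol, that is, one whose whole state is eventually an equilibrium for the current data. For protocols with semialgebraic (more generally, o-minimal) rules, we prove that the worst-case number lies between ⌈δ/2⌉ and 6δ+4. Here δ, which is at most the rank deficiency of the constraint matrix, measures how freely the constraints move relative to one another. On a tree with n agents and degree at most three, the lower bound reaches n/4, although four numbers per link certify optimality at each instant. It also shows that continuous semialgebraic iterations with fewer signals cannot drive their whole state to the fixed-point set uniformly in the data. The upper bound is attained by a 1-hop sign protocol, designed offline from the problem matrices and data bounds, that needs neither a constraint qualification nor derivatives of the data.**

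***Index Terms*—Distributed Time-Varying Optimization, Finite-Time Protocol, Degeneracy, Communication Complexity, Tame Geometry.**

## I. Introduction

Optimization problems embedded in a network often have dependent constraints, for instance when several capacities limit the same flow. Santilli, Furchì, Oliva and Gasparri [1], extending [2], study time-varying quadratic programs over a graph under the assumption that this does not happen: their constraint matrix has full row rank. They write the Karush-Kuhn-Tucker (KKT) conditions of the frozen-time problem as a system of local nonsmooth equations, and design a protocol to hold the agents on its solution. The rank assumption makes that solution move continuously. Without it the multipliers can jump [3], and no continuous state can follow them.

Multipliers, however, are only one way of certifying optimality. It is therefore natural to ask: *is there another system of local conditions, with a few variables per link, whose solution can always be followed continuously?* For semialgebraic conditions the answer is no, and we determine the number of variables needed up to a constant factor.

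Table I summarizes the closest tracking results. The finite-time analysis in [4] assumes linear independence of the local constraints. The algorithm in [5] handles moving bounds and converges in fixed time between consecutive switching instants. The one in [6] reaches a neighborhood of the optimum under rank conditions. Centralized path-following methods handle degeneracy by letting the multipliers jump [7]. A similar divide appears for static problems: primal-dual dynamics have a data-independent exponential rate under full row rank [8], whereas the primal-dual hybrid gradient method slows down on nearly degenerate linear programs [9].

| | Condition on constraints | Guarantee | Lower bound on signals |
|---|---|---|---|
| Santilli et al. [1] | full row rank | finite time | none |
| Tan et al. [4] | local linear independence | finite time | none |
| Xu et al. [5] | one equality, local bounds | fixed time between switches | none |
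| Yong and Pati [6] | full rank | neighborhood | none |
| This paper | feasibility (linear constraints) | finite time | tight in order, for tame silent protocols |

TABLE I: Comparison with the closest tracking results.

We prove the following.

a) On a family of trees, every tame local optimality condition that can be followed continuously shares at least n/4 variables across one link (Theorem 1).

b) The same bound holds for continuous tame iterations whose state converges uniformly in the data (Corollary 2). Thus nonuniform convergence near degeneracy is common to all such methods with small messages.

c) A silent 1-hop protocol with at most 6δ+4 signals per link tracks the optimizer in finite time, whatever the rank (Theorem 2). This is optimal in the worst case, up to a constant factor (Corollary 3).

Several ingredients are borrowed. Silence, and its connection with locally checkable certificates, come from self-stabilization [10], [11]. Cut-and-paste arguments for real-valued messages go back to [12], [13]. Our iterated intersection of closures is of the kind used in the separation rank of [14]. Stabilizing primal variables before dual ones is the hierarchy of controls of [15], and [16] analyzes a sign primal-dual flow in this way for static full-rank problems. Lemma 6 adapts circuit proximity arguments [17]. To our knowledge, neither bound on the number of signals was known.

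## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $a^+=\max\{a,0\}$. The median of three numbers is denoted by med. The set $\mathrm{SIGN}(s)$ is $\{s/|s|\}$ for $s\ne0$ and $[-1,1]$ for $s=0$. Vector operations are componentwise, and $\mathcal N_i$ is the set of neighbors of agent $i$.

Solutions of differential inclusions are locally absolutely continuous. If $f$ is continuous and $D$ is a positive diagonal matrix, then $\dot\xi\in-D\,\mathrm{SIGN}(f(\xi,t))$ has solutions on $[0,\infty)$ from every initial state. They include the Filippov solutions of the corresponding sign equation [18].

A set is *tame* if it is definable in a fixed o-minimal structure over the real field, and a map is tame if its graph is. The reader may read "semialgebraic" throughout. Tameness is preserved by finite Boolean operations, projections and closures.

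*Proposition 1 (Dimension [19, Ch. 4]):* A nonempty tame set $S\subseteq\mathbb R^d$ has a dimension in $\{0,\dots,d\}$. Dimension is monotone under inclusion, and the dimension of a finite union is the largest dimension of its members. Moreover, $\dim(\overline S\setminus S)<\dim S$, with $\dim\emptyset=-\infty$.

For $A\in\mathbb R^{m\times n}$, a *circuit* is a unit vector of $\ker A^T$ with minimal support. There are finitely many circuits.

*Proposition 2 (Conformal Decomposition [20]):* Every $v\in\ker A^T$ is a sum $\sum_j\theta_j\gamma_j$, where $\theta_j>0$, each $\gamma_j$ is a circuit, and each nonzero entry of $\gamma_j$ has the sign of the corresponding entry of $v$.

By Farkas' lemma, it follows that $Ax\ge b$ is feasible if and only if $\gamma^Tb\le0$ for every nonnegative circuit $\gamma$.

*Proposition 3 (Hoffman's Bound [21]):* There is a constant $H$, depending only on $A$, with the following property. If $\{\lambda'\in[0,R]^m:A^T\lambda'=\nu\}$ is nonempty, then every $\lambda\in[0,R]^m$ is within distance $H\|A^T\lambda-\nu\|$ of it.

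We also use a standard fact on sliding modes [15].

*Lemma 1:* Let $P$ be symmetric positive definite, and let $v(t)$ be Lipschitz with $\|\dot v\|_\infty\le\ell<\alpha$. Every solution of $\dot y\in-\alpha\,\mathrm{SIGN}(P(y-v))$ coincides with $v$ after a time at most proportional to the initial error.

*Proof:* With $e=y-v$ and $V=\frac12e^TPe$, we have $\dot V\le-(\alpha-\ell)\|Pe\|_1\le-(\alpha-\ell)\sqrt{2\lambda_{\min}(P)V}$. ∎

## III. Problem Statement

*Problem 1:* Given a graph $\mathcal G$ with $n$ agents, consider

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+\varphi^Tx\quad\text{s.t.}\quad Ax\ge b .$$

The rows of $A\in\mathbb R^{m\times n}$ are partitioned into sets $\mathcal H_i$, one per agent and possibly empty. Row $i$ of $Q$ and the rows of $A$ in $\mathcal H_i$ are supported on $\mathcal N_i\cup\{i\}$. The data are $p=(\varphi,b)$, and agent $i$ observes $p_i=(\varphi_i,b_{\mathcal H_i})$.

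*Assumption 1:* The graph $\mathcal G$ is fixed, undirected and connected. The matrix $Q$ is symmetric positive definite.

*Assumption 2:* The signal $p(t)$ is $\kappa$-Lipschitz, where $\kappa>0$. It takes values in a compact box $\mathcal P=\mathcal P_\varphi\times\mathcal P_b$, whose sides may be single points, and $Ax\ge b(t)$ is feasible for every $t$.

Both assumptions hold throughout, and such signals are called *admissible*. For feasible data, $x^*(p)$ denotes the unique optimizer.

Adding a vector of $\operatorname{im}A$ to $b$ only translates the feasible set. We therefore let $\mathcal U$ be the orthogonal projection of $\operatorname{span}\mathcal P_b$ onto $\ker A^T$, and define the *redundancy*

$$\delta=\dim\mathcal U\le m-\operatorname{rank}A .$$

In the setting of [1], $\delta=0$. If only $q$ entries of $b$ vary, then $\delta\le q+1$.

*Example 1 (Jumping Multipliers):* Minimize $\frac12x^2+x$ subject to $x\ge\sin t$ and $x\ge-\sin t$. The optimizer is $|\sin t|$. The multiplier vector is $(1+|\sin t|,0)$ when $\sin t>0$, and $(0,1+|\sin t|)$ when $\sin t<0$.

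*Definition 1 (Protocol):* Agent $i$ has a finite-dimensional state $\xi_i$ that contains $x_i$. It sends $\mu_{ij}(\xi_i)\in\mathbb R^{d_{ij}}$ to each neighbor $j$, and evolves according to

$$\dot\xi_i\in F_i\big(p_i,\xi_i,(\mu_{ji}(\xi_j))_{j\in\mathcal N_i}\big).$$

The maps $\mu_{ij}$ are continuous and tame, and the set-valued maps $F_i$ are tame. They may be designed with full knowledge of $\mathcal G,Q,A,\mathcal P,\kappa$. The *width* of link $\{i,j\}$ is $d_{ij}+d_{ji}$, and the width of the protocol is the largest width of a link.

*Problem 2 (Silent Tracking):* Design a protocol that has a solution on $[0,\infty)$ for every admissible signal and every initial state. For each such solution there must be a finite $T$ such that, for all $t\ge T$ and all $i$,

$$x(t)=x^*(p(t)),\qquad 0\in F_i\big(p_i(t),\xi_i(t),(\mu_{ji}(\xi_j(t)))_{j\in\mathcal N_i}\big).\tag{1}$$

*Remark 1:* The second condition in (1) is silence: if the data stopped moving, the state could stop too. It holds for designs that, like [1], move the state only to correct a residual and bring that residual to zero. Definition 1 also lets each agent resolve its own discontinuities, so neighbors need not agree on the value of a chattering switch. We claim no lower bound for protocols that are not silent, that rely on such agreement, or that track only approximately.

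## IV. Frozen-Time Optimality Conditions

The lower bound concerns the conditions that a protocol enforces, regardless of how it enforces them.

*Definition 2 (Local Optimality Condition):* Take variables $\xi_i$ and maps $\mu_{ij}$ as in Definition 1, and tame sets $\mathcal K_i$. Let

$$E(p)=\big\{\xi:\ \big(p_i,\xi_i,(\mu_{ji}(\xi_j))_{j\in\mathcal N_i}\big)\in\mathcal K_i\ \text{ for all }i\big\}.$$

This is a *local optimality condition* if, for every feasible $p\in\mathcal P$, the set $E(p)$ is nonempty and all its elements have $x=x^*(p)$. Width is defined as before.

The KKT system is such a condition, of width at most four: agent $i$ shares with agent $j$ the numbers $x_i$ and $\sum_{l\in\mathcal H_i}A_{lj}\lambda_l$.

We now define the *balance problem* of order $r\ge1$. It has $n=4r$ agents, with variables $y_i,z_i,y_i',z_i'$ for $i=1,\dots,r$. The objective is

$$\tfrac12\big(\|y\|^2+\|z\|^2+\|y'\|^2+\|z'\|^2\big)+\sum_{i=1}^r2^{-i}(z_i+z_i'),$$

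and the constraints are

$$\begin{gathered}y_1+y_1'\ge0,\\ y_{i+1}\ge y_i\ \ (i<r),\qquad z_i\ge y_i,\qquad z_i\ge a_i,\\ y'_{i+1}\ge y'_i\ \ (i<r),\qquad z'_i\ge y'_i,\qquad z'_i\ge a'_i.\end{gathered}$$

Only $a,a'\in[-1,1]^r$ vary. Each constraint belongs to an agent that appears in it, and two agents are adjacent when they appear in a common constraint. The graph is a tree of degree at most three. Its *central link* $\{y_1,y_1'\}$ separates the agents that observe $a$ from those that observe $a'$.

One may picture a two-pan balance on which weight $i$ rests either on its pan or on a shelf of height $a_i$. Here $Q=I$, the entries of $A$ lie in $\{0,\pm1\}$, and the problem is strictly feasible for all data. Since $m=6r-1$ and $\operatorname{rank}A=4r$, we have $\delta\le2r-1$.

Let $\bar x(a,a')$ be the feasible point with $y=y'=0$, $z=a^+$ and $z'=(a')^+$. Define the interval

$$J(a)=\Big[\sum_{i:\,a_i<0}2^{-i},\ \sum_{i:\,a_i\le0}2^{-i}\Big].$$

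*Lemma 2:* The point $\bar x(a,a')$ is optimal if and only if $J(a)\cap J(a')\ne\emptyset$.

*Proof:* The constraints are linear, so the KKT conditions are necessary and sufficient. Let $\nu_i$ be the multiplier of $z_i\ge y_i$. Complementarity and stationarity in $z_i$ can be met exactly when

- $\nu_i=0$ if $a_i>0$;
- $\nu_i=2^{-i}$ if $a_i<0$;
- $\nu_i\in[0,2^{-i}]$ if $a_i=0$.

Stationarity in $y$ says that the multiplier of $y_{i+1}\ge y_i$ is $\sum_{j>i}\nu_j$, which is nonnegative, and that the central multiplier is $\sum_j\nu_j$. The unprimed side therefore accepts exactly the central multipliers in $J(a)$. Likewise, the primed side accepts those in $J(a')$. ∎

For a word $w\in\{+,-\}^j$ with $0\le j\le r$, let $\mathcal A_w$ be the set of $a\in[-1,1]^r$ whose first $j$ entries have the strict signs $w$ and whose other entries vanish. Since $\sum_{i=j+2}^r2^{-i}<2^{-(j+1)}$, for $j<r$ we have

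$$a\in\mathcal A_{w+},\ a'\in\mathcal A_{w-}\quad\Longrightarrow\quad J(a)\cap J(a')=\emptyset.\tag{2}$$

A single signal visits all these sets in a nested way. Let $\omega(s)=e^{-1/s^2}\sin(1/s)$, with $\omega(0)=0$, and put

$$a_1(t)=\sin t,\qquad a_{i+1}(t)=\omega(a_i(t)),\quad i=1,\dots,r.\tag{3}$$

The vector $a(t)=(a_1(t),\dots,a_r(t))$ is $C^\infty$ and periodic. For a word $w$ of length $j$, let $\mathcal T_w$ be the set of times $t$ such that $a(t)\in\mathcal A_w$ and $a_{j+1}$ takes both signs in every neighborhood of $t$. For the empty word, $\mathcal T_\emptyset$ contains all multiples of $\pi$.

*Lemma 3:* If $|w|<r$, then $\mathcal T_w\subseteq\overline{\mathcal T_{w+}}\cap\overline{\mathcal T_{w-}}$.

*Proof:* Let $t\in\mathcal T_w$ and $j=|w|$. Take an arbitrarily small interval $I$ around $t$ on which $a_1,\dots,a_j$ keep their signs. The function $a_{j+1}$ vanishes at $t$ and takes a positive value in $I$. Choose a zero $s_0=1/(N\pi)>0$ of $\omega$ below that value.

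By continuity, $I$ contains a compact interval on which $a_{j+1}>0$ and at whose endpoints $a_{j+1}-s_0$ has opposite signs. There $a_{j+1}$ is real analytic, because $a_1,\dots,a_j$ do not vanish. Hence $a_{j+1}-s_0$ has finitely many zeros in that interval and changes sign at one of them, say $t'$.

Since $s_0$ is a simple zero of $\omega$, the function $a_{j+2}$ vanishes and changes sign at $t'$. All later functions in (3) also vanish at $t'$. Thus $t'\in\mathcal T_{w+}$. The negative sign is handled in the same way. ∎

Let $p^\circ(t)$ be the data signal obtained by giving $a(t)$ to both sides, with time slowed by a constant factor so that the signal is admissible. We rescale the sets $\mathcal T_w$ accordingly.

*Theorem 1:* Consider a local optimality condition for the balance problem of order $r$. Suppose that at least one of the following holds.

(i) For some $T$, there is a continuous function $\xi(t)$ with $\xi(t)\in E(p^\circ(t))$ for all $t>T$.

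(ii) The map $E$ is lower semicontinuous, that is, $\operatorname{dist}(\xi,E(p'))\to0$ whenever $\xi\in E(p)$ and $p'\to p$ in $\mathcal P$.

Then the central link has width at least $r=n/4$.

*Proof:* Let $\mu(\xi)\in\mathbb R^d$ collect the variables shared on the central link, in both directions. Write $E(a,a')$ for $E(p)$, and define the tame sets

$$\mathcal M_w=\{\mu(\xi):\ \xi\in E(a,a)\text{ for some }a\in\mathcal A_w\}.$$

*Step 1: the sets $\mathcal M_{w+}$ and $\mathcal M_{w-}$ are disjoint.* Suppose that $\mu(\xi)=\mu(\xi')$, where $\xi\in E(a,a)$, $\xi'\in E(a',a')$, $a\in\mathcal A_{w+}$ and $a'\in\mathcal A_{w-}$. By Lemma 2, the primal parts of $\xi$ and $\xi'$ are $\bar x(a,a)$ and $\bar x(a',a')$.

Combine the unprimed agents' variables from $\xi$ with the primed agents' variables from $\xi'$. Under the data $(a,a')$, every agent sees what it saw before. The combined vector therefore lies in $E(a,a')$, and its primal part $\bar x(a,a')$ is optimal. This contradicts (2) and Lemma 2.

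*Step 2: there are sets $\mathcal W_w\subseteq\mathcal M_w$ such that*

$$\mathcal W_\emptyset\ne\emptyset,\qquad\mathcal W_w\subseteq\overline{\mathcal W_{w+}}\cap\overline{\mathcal W_{w-}}\quad(|w|<r).\tag{4}$$

Under (i), take $\mathcal W_w=\{\mu(\xi(t)):t\in\mathcal T_w,\ t>T\}$, and use Lemma 3 and continuity. Under (ii), take $\mathcal W_w=\mathcal M_w$, and use $\mathcal A_w\subseteq\overline{\mathcal A_{w+}}\cap\overline{\mathcal A_{w-}}$. In either case, (4) implies that every $\mathcal W_w$ is nonempty. These sets need not be tame.

*Step 3: each level costs one dimension.* Define tame sets by $\mathcal D_w=\mathcal M_w$ for $|w|=r$, and

$$\mathcal D_w=\mathcal M_w\cap\overline{\mathcal D_{w+}}\cap\overline{\mathcal D_{w-}}\quad(|w|<r).$$

By (4) and downward induction, $\mathcal W_w\subseteq\mathcal D_w$, so every $\mathcal D_w$ is nonempty. By Step 1, no point belongs to both $\mathcal D_{w+}$ and $\mathcal D_{w-}$. Hence

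$$\mathcal D_w\subseteq\big(\overline{\mathcal D_{w+}}\setminus\mathcal D_{w+}\big)\cup\big(\overline{\mathcal D_{w-}}\setminus\mathcal D_{w-}\big).$$

Proposition 1 gives $\dim\mathcal D_w\le\max\{\dim\mathcal D_{w+},\dim\mathcal D_{w-}\}-1$. Iterating yields $0\le\dim\mathcal D_\emptyset\le d-r$. ∎

*Corollary 1:* Every protocol that solves Problem 2 for the balance problem has width at least $r$.

*Proof:* Let $\mathcal K_i$ be the set on which $0\in F_i$. Constant data are admissible, so (1) shows that $E(p)$ is nonempty. Each element of $E(p)$ is a constant solution, so its primal part is $x^*(p)$. Thus $E$ is a local optimality condition. Running the protocol on $p^\circ$ gives (i). ∎

*Corollary 2:* On the balance problem, consider an iteration

$$\xi_i\leftarrow\Phi_i\big(p_i,\xi_i,(\mu_{ji}(\xi_j))_{j\in\mathcal N_i}\big)$$

with continuous tame maps. Assume that, for each $p\in\mathcal P$, its fixed-point set $E(p)$ is nonempty and has only optimal primal parts. Suppose that, for every initial state $\xi$, the iterates satisfy

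$$\sup_{p\in\mathcal P}\operatorname{dist}\big(\Phi^N(\xi,p),E(p)\big)\to0\quad\text{as }N\to\infty.$$

Then its width is at least $r$.

*Proof:* For $\xi\in E(p)$,

$$\operatorname{dist}(\xi,E(p'))\le\|\Phi^N(\xi,p)-\Phi^N(\xi,p')\|+\operatorname{dist}\big(\Phi^N(\xi,p'),E(p')\big).$$

Letting $p'\to p$ and then $N\to\infty$ proves (ii). ∎

Corollary 2 concerns the whole state, and does not exclude a uniform rate for the primal error alone.

*Remark 2:* Theorem 1(i) does not restrict how $\xi(t)$ is computed. The agents may use 2-hop information as in [1], derivatives of the data, or the entire future signal. The requirement in [1] of at most one constraint per agent is no obstacle either. Attach a leaf agent, with an unconstrained variable, to own each bound $z_i\ge a_i$ or $z_i'\ge a_i'$. The same proof then gives width at least $n/6$.

## V. Distributed Optimization Algorithm Design

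The protocol tracks $\delta+1$ auxiliary problems. Each is multiplied by a weight that vanishes wherever its multipliers may jump, and the optimizer is recovered from the weighted solutions. We begin with a classical fact.

*Lemma 4:* There is a constant $L$ such that, for all feasible $p,p'$, we have $\|x^*(p)-x^*(p')\|\le L\|p-p'\|$, and some multiplier vector at $p$ has norm at most $L\|p\|$.

*Proof:* For each set $I$ of independent rows, the system $Qx+\varphi=A_I^T\lambda_I$, $A_Ix=b_I$ has a unique solution, which is linear in $p$. It is a KKT pair on a closed polyhedral cone of data. By Carathéodory's theorem, these finitely many cones cover the feasible data, which form a convex set. Both claims follow, the first by subdividing the segment from $p$ to $p'$. ∎

Let the columns of $Z\in\mathbb R^{m\times\delta}$ be an orthonormal basis of $\mathcal U$, and let $Z_l$ be its $l$-th row. For $b\in\mathcal P_b$, put $c=Z^Tb$. Then $\gamma^Tb=\gamma^TZc$ for every circuit $\gamma$.

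*Lemma 5:* There are $\theta>0$ and Lipschitz piecewise linear maps $u_1,\dots,u_\delta:\mathbb R^\delta\to\mathbb R^\delta$ with $\sum_ku_k(c)=c$ and the following property. For $0\le k\le\delta$, set

$$b^k=b-Z\sum_{j>k}u_j(c),\qquad p^k=(\varphi,b^k),\tag{5}$$

and let $\tau_0=1$ and $\tau_k=\|u_k(c)\|$ for $k\ge1$. Then, for every feasible $p\in\mathcal P$:

1. $p^\delta=p$, and $\|p^k-p^{k-1}\|=\tau_k$ for $k\ge1$;
2. every $p^k$ is feasible;
3. every circuit satisfies $\gamma^Tb^k=0$ or $|\gamma^Tb^k|\ge\theta\tau_k$.

*Proof:* The case $\delta=0$ is immediate. Otherwise, the forms $c\mapsto\gamma^TZc$ vanish simultaneously only at $0$, because the circuits span $\ker A^T$. The nonzero forms thus cut $\mathbb R^\delta$ into a complete fan of pointed cones.

Choose a unit vector $v_\sigma$ in the relative interior of each nonzero cone $\sigma$. Each chain of faces $\sigma_1\subset\dots\subset\sigma_\delta$, with $\dim\sigma_k=k$, gives a simplicial cone generated by $v_{\sigma_1},\dots,v_{\sigma_\delta}$. These cones form the barycentric subdivision of the fan [22].

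On such a cone, write $c=\sum_k\tau_kv_{\sigma_k}$ with $\tau_k\ge0$, and set $u_k(c)=\tau_kv_{\sigma_k}$. The definitions agree on common faces, because the index $k$ of a generator $v_\sigma$ is always $\dim\sigma$. So the maps $u_k$ are continuous and piecewise linear, hence Lipschitz. Claim 1 follows from (5).

Next,

$$\gamma^Tb^k=\sum_{1\le j\le k}\tau_j\,\gamma^TZv_{\sigma_j}.$$

No two terms of this sum have opposite signs, even for $k=\delta$, since all the $v_{\sigma_j}$ lie in $\sigma_\delta$. Hence $\gamma^Tb^k$ is zero or has the sign of $\gamma^Tb$. Claim 2 follows from the Farkas criterion.

For claim 3, the sum is empty if $k=0$. If $k\ge1$ and $\gamma^TZv_{\sigma_k}=0$, then the form vanishes on all of $\sigma_k$, so $\gamma^Tb^k=0$. Otherwise $|\gamma^Tb^k|\ge\tau_k|\gamma^TZv_{\sigma_k}|$. Take $\theta$ to be the smallest nonzero value of $|\gamma^TZv_\sigma|$. ∎

As $p$ ranges over the feasible part of $\mathcal P$, the data $p^k$ range over a compact set. By Lemma 4, we can fix $R>0$ such that each $p^k$ has a multiplier vector in $\mathcal B=[0,R]^m$.

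Fix a rooted spanning tree of $\mathcal G$. Agent $i$ stores $x_i$, vectors $s_i,\hat c_i\in\mathbb R^\delta$, and scalars $X_i^k$ and $\zeta_l^k$ for $0\le k\le\delta$ and $l\in\mathcal H_i$. It evaluates $\tau_k$ and its own entries of $b^k$ with $\hat c_i$ in place of $c$, and runs

$$\dot s_i\in-\alpha\,\mathrm{SIGN}\Big(s_i-\sum_{l\in\mathcal H_i}Z_l^Tb_l-\sum_{j\text{ child of }i}s_j\Big),\tag{6a}$$

$$\dot{\hat c}_i\in-\alpha\,\mathrm{SIGN}\big(\hat c_i-\hat c_{\mathrm{parent}(i)}\big),\tag{6b}$$

$$\dot X_i^k\in-\alpha'\,\mathrm{SIGN}\big((QX^k-A^T\zeta^k)_i+\tau_k^2\varphi_i\big),\tag{6c}$$

$$\dot\zeta_l^k\in-\beta\,\mathrm{SIGN}\big(\mathrm{med}\{\zeta_l^k,\ (AX^k)_l-\tau_k^2b_l^k,\ \zeta_l^k-R\tau_k^2\}\big),\tag{6d}$$

$$\dot x_i\in-\alpha\,\mathrm{SIGN}(x_i-o_i^\delta).\tag{6e}$$

The root uses its own $s_i$ in place of $\hat c_{\mathrm{parent}(i)}$. The quantity $o_i^\delta$ is computed locally, starting from $o_i^0=X_i^0$. For $k\ge1$, let $o_i^k$ be the projection of $X_i^k/\tau_k^2$ onto

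$$[\,o_i^{k-1}-L\tau_k,\ o_i^{k-1}+L\tau_k\,],$$

with $o_i^k=o_i^{k-1}$ when $\tau_k=0$. The interval shrinks to a point as $\tau_k\to0$, so $o_i^k$ is a continuous function of the agent's state.

All arguments of SIGN in (6) are therefore continuous and semialgebraic. For each $k$, agent $i$ sends $X_i^k$ and $\sum_{l\in\mathcal H_i}A_{lj}\zeta_l^k$ to each neighbor $j$. A tree link also carries one vector $s_i$ and one vector $\hat c_j$. Thus (6) is a protocol in the sense of Definition 1, of width at most

$$4(\delta+1)+2\delta=6\delta+4.$$

### A. Convergence Analysis

Consider the negative dual function

$$G(\lambda,p)=\tfrac12(A^T\lambda-\varphi)^TQ^{-1}(A^T\lambda-\varphi)-b^T\lambda .$$

The minimizers of $G(\cdot,p^k)$ over $\mathcal B$ are exactly the multiplier vectors of $p^k$ that lie in $\mathcal B$. Call this set $\Lambda(p^k)$, and define the gap

$$\Gamma(\lambda,p^k)=G(\lambda,p^k)-\min_{\mathcal B}G(\cdot,p^k).$$

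*Lemma 6:* There is $C>0$ such that, for all feasible $p\in\mathcal P$, all $k$ and all $\lambda\in\mathcal B$,

$$\tau_k\operatorname{dist}(\lambda,\Lambda(p^k))\le C\sqrt{\Gamma(\lambda,p^k)} .$$

*Proof:* Assume $\tau_k>0$ and omit the argument $p^k$. Fix $\lambda^*\in\Lambda$, and let $\rho^*=Ax^*(p^k)-b^k\ge0$. Since $\nabla G(\lambda^*)=\rho^*$ and $(\rho^*)^T\lambda^*=0$,

$$\Gamma(\lambda)=(\rho^*)^T\lambda+\tfrac12(\lambda-\lambda^*)^TAQ^{-1}A^T(\lambda-\lambda^*).$$

Both terms are nonnegative. Proposition 3 therefore gives $\lambda'\in\mathcal B$ with $A^T\lambda'=A^T\lambda^*$ and $\|\lambda'-\lambda\|\le C_1\sqrt{\Gamma(\lambda)}$. As $\Gamma$ and $\rho^*$ are uniformly bounded,

$$\Gamma(\lambda')=(\rho^*)^T\lambda'\le\Gamma(\lambda)+\|\rho^*\|\,\|\lambda'-\lambda\|\le C_2\sqrt{\Gamma(\lambda)} .$$

The constants $C_1$ and $C_2$ do not depend on $p$, $k$ or $\lambda$.

Write $\lambda^*-\lambda'=\sum_j\theta_j\gamma_j$ as in Proposition 2. Adding any subset of these terms to $\lambda'$ gives a point between $\lambda'$ and $\lambda^*$ in every coordinate, hence a point of $\mathcal B$. In particular $\lambda^*-\theta_j\gamma_j\in\mathcal B$, and optimality of $\lambda^*$ gives $\gamma_j^Tb^k\ge0$.

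Let $\lambda''$ be $\lambda'$ plus the terms with $\gamma_j^Tb^k>0$. The omitted terms do not change $G$, so $\lambda''\in\Lambda$. By claim 3 of Lemma 5,

$$\theta\tau_k\|\lambda''-\lambda'\|\le\sum_j\theta_j\gamma_j^Tb^k=\Gamma(\lambda').$$

The triangle inequality and the boundedness of $\tau_k$ complete the proof. ∎

Along admissible signals, the functions $\tau_k$ and $b^k$, evaluated at the true $c(t)$, are uniformly bounded and Lipschitz. We can thus fix $\ell$ such that, for all $k$ and almost all $t$,

$$\Big|\tfrac{d}{dt}(R\tau_k^2)\Big|\le\ell,\qquad\Big\|\tfrac d{dt}(\tau_k^2Q^{-1}\varphi)\Big\|_\infty\le\ell,\qquad\|AQ^{-1}\dot\varphi+\dot b^k\|\le\ell.\tag{7}$$

*Theorem 2:* Let Assumptions 1 and 2 hold, and choose

$$\alpha>\max\{1,L\}\kappa,\qquad\beta>(1+C^2)\ell,\qquad\alpha'>\|Q^{-1}A^T\|_\infty\beta+\ell.\tag{8}$$

Then (6) solves Problem 2, with width at most $6\delta+4$. The settling time is at most $K(1+\|\xi(0)\|)$, where $K$ does not depend on the admissible signal or on the solution.

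*Proof:* Solutions exist on $[0,\infty)$ by Section II. Fix one of them.

*Step 1: the agents learn $c$.* Every entry of a partial sum of the vectors $Z_l^Tb_l$ is $\kappa$-Lipschitz. Apply Lemma 1 to (6a) from the leaves to the root, and then to (6b) from the root to the leaves. After a finite time, the arguments in (6a) and (6b) vanish and $\hat c_i=c$ for all $i$. From then on, all agents use the true $\tau_k$ and $b^k$.

*Step 2: reduction to the dual problem.* Fix $k$, and drop this index from $X$, $\zeta$ and $\tau$. Since $\|\dot\zeta\|_\infty\le\beta$, Lemma 1 with $P=Q$ shows that, after a finite time,

$$X=Q^{-1}(A^T\zeta-\tau^2\varphi).\tag{9}$$

If $\zeta_l<0$, the median in (6d) is negative and $\dot\zeta_l=\beta$. If $\zeta_l>R\tau^2$, the median is positive and $\zeta_l-R\tau^2$ decreases at rate at least $\beta-\ell$. Hence there is a time $T_2$ from which both (9) and $\zeta\in\tau^2\mathcal B$ hold. For $t\ge T_2$, if $\tau=0$, then $\zeta=0$ and $X=0$.

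*Step 3: decrease of the gap.* Consider an interval after $T_2$ on which $\tau>0$. Set

$$\lambda=\zeta/\tau^2\in\mathcal B,\qquad\rho=\nabla_\lambda G(\lambda,p^k),\qquad\Delta=\operatorname{dist}(\lambda,\Lambda(p^k)).$$

By (9), $AX-\tau^2b^k=\tau^2\rho$. Define $g_l=\rho_l$ if either $\rho_l>0$ and $\lambda_l>0$, or $\rho_l<0$ and $\lambda_l<R$. Define $g_l=0$ otherwise. The median in (6d) has the sign of $g_l$.

If $g_l\neq0$, then $\dot\zeta_l=-\beta\,\mathrm{sign}(\rho_l)$, and (7) gives $\rho_l\dot\lambda_l\le-(\beta-\ell)|g_l|/\tau^2$. If $g_l=0$, then either $\rho_l=0$ or $\lambda_l\in\{0,R\}$. Since $\dot\lambda_l=0$ almost everywhere on each level set of $\lambda_l$, in this case $\rho_l\dot\lambda_l=0$ almost everywhere. Therefore

$$\rho^T\dot\lambda\le-(\beta-\ell)\|g\|/\tau^2 .$$

Let $\lambda^*$ be the point of $\Lambda(p^k(t))$ nearest to $\lambda(t)$. The Lipschitz function $s\mapsto\Gamma(\lambda^*,p^k(s))$ is nonnegative and vanishes at $s=t$. So, for almost every $t$, the derivative of the optimal value equals the partial time derivative of $G$ at $\lambda^*$. It follows that

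$$\dot\Gamma=\rho^T\dot\lambda-(AQ^{-1}\dot\varphi+\dot b^k)^T(\lambda-\lambda^*)\le-\frac{\beta-\ell}{\tau^2}\|g\|+\ell\Delta.\tag{10}$$

By convexity and the definition of $g$,

$$\Gamma\le\rho^T(\lambda-\lambda^*)\le g^T(\lambda-\lambda^*)\le\|g\|\Delta .$$

Lemma 6 gives $\Delta\le C\sqrt\Gamma/\tau$, and hence $\|g\|\ge\tau\sqrt\Gamma/C$. Substituting in (10), we obtain

$$\dot\Gamma\le-\epsilon\,\frac{\sqrt\Gamma}{\tau},\qquad\epsilon=\frac{\beta-\ell}{C}-C\ell>0.\tag{11}$$

*Step 4: the gap vanishes and does not return.* Let $\bar\Gamma$ and $\bar\tau$ be uniform upper bounds for $\Gamma$ and $\tau$. Suppose that $\tau(t)>0$ and $\Gamma(t)>0$ at some $t>T_2$. Let $(t_0,t]$ be the largest interval of this form in $(T_2,t]$ on which $\tau>0$. By (11), $\Gamma$ is nonincreasing there, hence positive, and

$$\epsilon\int_{t_0}^t\frac{ds}{\tau(s)}\le2\sqrt{\bar\Gamma}.$$

If $\tau(t_0)=0$, this integral diverges because $\tau$ is Lipschitz. Thus $t_0=T_2$ and $t-T_2\le2\bar\tau\sqrt{\bar\Gamma}/\epsilon$.

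At every later time, either $\tau=0$ or $\lambda\in\Lambda(p^k)$. In both cases the arguments in (6c) and (6d) vanish, and

$$X^k=\tau_k^2\,x^*(p^k).\tag{12}$$

*Step 5: reconstruction.* Once (12) holds for all $k$, we show by induction that $o^k=x^*(p^k)$. This is clear for $k=0$. If $\tau_k=0$, then $p^k=p^{k-1}$ and $o^k=o^{k-1}$. If $\tau_k>0$, then by Lemmas 4 and 5 the vector $X^k/\tau_k^2=x^*(p^k)$ lies within $L\tau_k$ of $o^{k-1}$, so the projection leaves it unchanged.

Thus $o^\delta=x^*(p)$, which is $L\kappa$-Lipschitz in time. Lemma 1 applied to (6e) gives $x=x^*(p)$ after a finite time. All arguments of SIGN then vanish, which proves (1).

Finally, all velocities are bounded, and each of the finitely many phases lasts at most an affine function of the norm of the state at its start. This gives the bound on the settling time. ∎

*Corollary 3:* Let $W(\delta)$ be the least integer such that Problem 2 has a solution of width at most $W(\delta)$ for every instance of redundancy at most $\delta$. Then

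$$\lceil\delta/2\rceil\le W(\delta)\le6\delta+4 .$$

*Proof:* The upper bound is Theorem 2. For $\delta\ge1$, apply Corollary 1 with $r=\lceil\delta/2\rceil$, for which $2r-1\le\delta$. ∎

### B. Choice of the Gains

The constants in (8) are not circular. One first fixes $L$, the maps $u_k$ and $R$, then $C$ and $\ell$, and finally the gains. All of them depend only on $Q$, $A$, $\mathcal P$ and $\kappa$.

Theorem 2 controls communication, not computation. The design uses the circuits of $A$, the maps $u_k$ may have exponentially many pieces, and the gains may be large.

## VI. A Worked Example

In Example 1, put $s=\sin t$. We have $\delta=1$, $Z=[1,-1]^T/\sqrt2$, $b^0=0$ and $\tau_1^2=2s^2$. After the transient, level 0 has $X^0=0$. Level 1 has

$$X^1=2|s|^3,\qquad\zeta^1=2(1+|s|)\big[(s^+)^2,\ ((-s)^+)^2\big]^T .$$

These signals pass continuously through the instants at which the multipliers jump. When $s\ne0$, the agent recovers $x^*=X^1/\tau_1^2=|s|$. When $s=0$, level 1 carries no information, and level 0 supplies the correct value.

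## VII. Conclusions and Future Work

For tame silent protocols, the rank assumption of [1] can be removed at a cost in signals per link that is linear in the redundancy, and in the worst case this cost is unavoidable. The cost comes from the relative motion of dependent constraints. If only the linear cost varies, then $\delta\le1$, and ten signals per link suffice however degenerate the problem is.

Three questions remain open. The first is the exact growth constant of $W(\delta)$. The second is whether width $O(\delta+1)$ can be reached with polynomial local computation. The third concerns the cost coefficients $2^{-i}$ of the balance problem: we do not know whether the linear lower bound persists on instances whose fixed coefficients, and all their subdeterminants, are polynomially bounded integers.
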